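# A Sharp Convergence Limit for Support-Gated Unfolding in Massive Random Access over All Pilot Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded networks for joint activity detection and channel estimation are accelerated by learning weights, adding momentum and designing pilots. We determine the best convergence rate that these measures can achieve together in support-gated networks, where each nonlinearity acts as a gain depending on the activity of one device. The minimax concave penalty acts in this way once the support has been found. Let $N$ devices be independently active with probability $p$, let the pilot length satisfy $pN<L<N$, and put $\rho=p(N-L)/((1-p)L)$. For every pilot matrix and all weights, widths and skip connections, we prove that the normalized error after $K$ layers is at least $(1-p)\rho^K/(4K)$. This follows from a sum rule over depths that holds at every finite size. In the noiseless large-system limit, Zadoff–Chu pilots with closed-form step sizes and momenta meet the sum rule with equality. Hence $\rho$ is the optimal error factor per layer. With these pilots, the same network is asymptotically optimal among gated networks at every depth and noise level. Under equal-power Rayleigh fading with a growing number of antennas, its error is attained without training and without knowing the active set, the active ratio or the signal-to-noise ratio.

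## I. Introduction

In grant-free random access, a base station (BS) must identify the active devices and estimate their channels from short non-orthogonal pilots [2]. This joint activity detection and channel estimation (JADCE) has a tight latency budget, so the number of iterations matters.

Algorithm unfolding reduces this number by training the parameters of an iterative method [3]. Later work replaced the learned matrices by analytic ones [4], added momentum and instance-dependent tuning [5], treated group sparsity [6], and learned the pilots as well [7]. Zou, Zhou, Chen and Eldar [1] combined momentum with the group minimax concave penalty (MCP). They proved accelerated convergence under a coherence condition that, by the Welch bound [8], allows only $O(\sqrt L)$ active devices when $N\ge 2L$. Their simulations use heavier loads. There, analytic weights outperform learned ones, Zadoff–Chu pilots perform best, and a momentum proportional to the support size adapts well. This raises the question of whether some other combination of pilots and weights could converge much faster.

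The optimality results that we know of fix the matrix or its distribution. The lower bound in [4] concerns worst-case signals for a given dictionary. Optimal multistage receivers are known for random signatures [9], [10], and optimal momentum is known for a given spectral law [11]. Message passing is optimal among first-order methods for Gaussian matrices [12]. Recent results on structured matrices concern recoverability by basis pursuit, not speed [13]. The closest bound that ranges over all matrices is the erasure Welch bound [14], [15]. It controls the first four spectral moments of a random subframe, and does not cover arbitrary weights or depths.

In this paper, we optimize over pilots and gated networks together. The main contributions are as follows.

- We prove a non-asymptotic sum rule for the errors at different depths. It holds for all pilot matrices and all gated networks under independent activity, and implies that the error cannot decay faster than a multiple of $\rho^K/K$.
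- We show that incoherent tight pilots with explicit momentum meet the sum rule with equality in the noiseless large-system limit. For these pilots, learned weights give no asymptotic gain at any fixed depth or noise level.
- We extend the limit to nonlinear networks whose gains are asymptotically gates. For equal-power Rayleigh fading and many antennas, we give a training-free network that attains the optimum for these pilots.

The proof of the sum rule transfers a receiver to a fictitious, overloaded cell and tests it against a null vector there. The change of activity probability uses the singular values of the one-sided noise operator of Boolean analysis [16]. Dual certificates in an orthogonal expansion are familiar from low-degree estimation [17]. On the achievability side, the error recursion is the state evolution of turbo compressed sensing [18] with known support, the parameters follow the orthogonal-polynomial principle of [9]–[11], and the moment counting follows [19].

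Section II describes the model, Section III states the results, Section IV evaluates them, and Section V concludes. Proofs are in the Appendix.

*Notations:* We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The conjugate transpose is $(\cdot)^{\mathsf H}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

## II. System Model and Problem Formulation

### A. System Model

A BS with $M$ antennas serves $N$ devices with pilots of length $L<N$. It observes

$$Y=SX+Z,\qquad X=AH,\qquad A=\operatorname{diag}(a_1,\dots,a_N).\tag{1}$$

The indicators $a_n$ are independent Bernoulli$(p)$ variables with $0<p<1$. The entries of $H\in\mathbb C^{N\times M}$ are $\mathcal{CN}(0,1)$, and those of $Z$ are $\mathcal{CN}(0,\sigma^2)$ with $\sigma\ge0$. All these variables are independent. The matrix $S=[s_1,\dots,s_N]$ is arbitrary, so its columns may absorb transmit powers and path losses. We put

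$$G=S^{\mathsf H}S,\qquad g=\frac NL-1,\qquad \rho=\frac{pg}{1-p}.$$

Note that $\rho<1$ exactly when $pN<L$. The normalized mean square error (NMSE) of an estimate $\hat X$ is $\mathbb E\|\hat X-X\|_F^2/(pNM)$.

We call a sequence of pilot matrices, with $g$ fixed and $N\to\infty$, *flat* if

$$\|s_n\|=1,\qquad SS^{\mathsf H}=(1+g)I,\qquad \phi:=\max_{n\ne j}|G_{nj}|\le N^{-1/2+o(1)}.$$

For prime $L$, the cyclic shifts of $g+1$ Zadoff–Chu sequences with distinct roots are flat. Each root gives an orthonormal basis, and $\phi=L^{-1/2}$ [20], [21]. For other ratios, $L$ randomly chosen rows of the Fourier matrix, suitably scaled, are flat with high probability by Hoeffding's inequality.

### B. Proximal Gradient Networks and Gating

The accelerated network of [1] has the form

$$X^{k+1}=P_k\big(X^k+\gamma_kB(Y-SX^k)+\beta_k(X^k-X^{k-1})\big).\tag{2}$$

The MCP proximal operator $P_k$ multiplies each row by a gain in $[0,1]$. The gain is zero for small rows and one for large rows. When it separates active from inactive rows, $P_k$ is multiplication by $A$. The accelerated phase of the analysis in [1] takes place in this regime.

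We allow a much larger architecture. A *$K$-layer gated network* computes

$$X^k=\Delta_k\Big(B_kY+\sum_{1\le l<k}W_{kl}X^l\Big),\qquad k=1,\dots,K.\tag{3}$$

The matrices $B_k$ and $W_{kl}$ are arbitrary and deterministic, and the hidden layers may have any width. Each entry of the diagonal matrix $\Delta_k$ is a function of a single indicator $a_j$. In the output layer, the $n$th entry is a function of $a_n$.

### C. Problem Formulation

A receiver has *order $K$* if its $n$th output row is $f_n(a)Y$, where, for each value of $a_n$, the row vector $f_n$ is a polynomial of degree at most $K-1$ in the other indicators. Every $K$-layer gated network has order $K$, because each layer adds at most one to the degree. Define

$$\epsilon_K(S)=\inf_{\text{order-}K\text{ receivers}}\mathrm{NMSE},\qquad q_K(S)=\frac1{\epsilon_K(S)}-1.$$

Thus $q_K(S)$ is the effective signal-to-interference-plus-noise ratio at depth $K$. We ask how fast it can grow when $S$ is also optimized.

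The real-valued formulation of [1] is covered. A real-linear filter splits into a complex-linear and a conjugate-linear part of no higher degree. By circular symmetry, the second part only adds error.

## III. Convergence Limit and Optimal Unfolding

### A. A Sum Rule for All Pilots

**Theorem 1.** *In model (1), for every $S$, $M$ and $\sigma$, and every $0<\mu<\min(1,\rho)$,*

$$\sum_{K=1}^\infty(1-\mu)\mu^{K-1}q_K(S)\le\frac1{(1-p)(\rho-\mu)}.\tag{4}$$

*If $pN\le L$, then for every $K\ge1$, with $0^0=1$,*

$$q_K(S)\le\frac{K^K}{(K-1)^{K-1}}\cdot\frac{\rho^{-K}}{1-p},\qquad\text{and so}\qquad \epsilon_K(S)\ge\frac{(1-p)\rho^K}{4K}.\tag{5}$$

*Proof:* See Appendix A.

There is no condition on the coherence or energy of the pilots, or on the size of the weights. The limit $\mu\to0$ of (4) is a Welch-type bound. In an overloaded cell, the limit $\mu\to1$ is the dimension bound $\epsilon_K\ge1-L/(pN)$.

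The theorem also limits the local convergence of (2) for any number of antennas. Without noise, $K$ layers with $P_k=A$, started from two equal iterates, multiply the current error by a matrix $T_K(a)$ supported on the active set. This is the same matrix as for a start at zero. Hence $\mathbb E\|T_K\|_F^2\ge pN(1-p)\rho^K/(4K)$ when $pN\le L$.

The proof also covers unequal traffic.

**Corollary 1.** *Let the devices be independently active with probabilities $p_n\in(0,1)$. Suppose an order-$K$ receiver gives every device an NMSE of at most $1/(1+q)$, where $q\ge0$. Then for every $0<\mu<1$,*

$$L\ge\frac{\mu^Kq}{1+\mu^Kq}\sum_{n=1}^N\frac{p_n}{p_n+(1-p_n)\mu}.$$

### B. The Optimal Momentum Network

Starting from $X^0=X^{-1}=0$, consider

$$X^{k+1}=A\Big[(1-\gamma_k\sigma^2)X^k+\gamma_kS^{\mathsf H}(Y-SX^k)+\beta_k(X^k-X^{k-1})\Big].\tag{6}$$

With $d=1-p+pg+\sigma^2$, the parameters are $\gamma_0=1/(d+p)$, $\beta_0=0$ and

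$$\gamma_k=\frac1{d-pg(1-p)\gamma_{k-1}},\qquad \beta_k=pg(1-p)\gamma_k\gamma_{k-1},\qquad k\ge1.\tag{7}$$

Define $q_0^\star=0$ and

$$\frac1{q_K^\star}=\sigma^2+\frac{pg}{1+(1-p)q_{K-1}^\star}.\tag{8}$$

**Theorem 2.** *Let the pilots be flat, and fix $p$, $\sigma$ and $K$. For any $M$, as $N\to\infty$, both $\epsilon_K(S)$ and the NMSE of $X^K$ in (6) converge to $1/(1+q_K^\star)$. If $\sigma=0$, then*

$$q_K^\star=\frac1{1-p}\sum_{k=1}^K\rho^{-k},\tag{9}$$

*and these values satisfy (4) with equality for every admissible $\mu$.*

*Proof:* See Appendix B.

Theorems 1 and 2 have three consequences for large systems with $pN<L$.

First, the design is Pareto optimal without noise. By (4) and Fatou's lemma, no sequence of pilot matrices can asymptotically match (9) at all depths and exceed it at one.

Second, the required depth is determined to leading order. Recursion (8) gives $1/q_K^\star\le(1-p)\rho^K+\sigma^2/(1-\rho)$. For small targets $\epsilon\ge2\sigma^2/(1-\rho)$, the least depth over all pilots and gated networks is therefore

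$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+O\big(\log\log(1/\epsilon)\big).$$

Third, without noise, (7) gives $\beta_k\to\rho$. For small $p$, this is approximately $(1/L-1/N)$ times the number of active devices. This supports the proportional momentum rule proposed heuristically in [1], [5], and identifies its constant for flat pilots.

### C. Networks That Do Not Know the Activity

A practical network computes its gains from the data, and may tune some scalars for each instance. Consider iterates of size $N\times M$ given by

$$X^k=\hat\Delta_k\Big(B_k(\vartheta)Y+\sum_{1\le l<k}W_{kl}(\vartheta)X^l\Big).\tag{10}$$

The parameter $\vartheta\in[0,1]^m$ and the diagonal gains $\hat\Delta_k$, with entries in $[0,1]$, may be arbitrary functions of $Y$.

**Theorem 3.** *Fix $p,\sigma,K,m$ and $C$, and let $N\to\infty$. Suppose that $S$, $B_k(\vartheta)$ and $W_{kl}(\vartheta)$ have norm at most $C$, and that the weights are $C$-Lipschitz in $\vartheta$.*

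*(a) Suppose $\mathbb E\|\hat\Delta_k-\Delta_k\|_F^2=o(N)$ for all $k\le K$, where the $n$th entry of $\Delta_k$ is a deterministic function of $a_n$ with values in $[0,1]$. Then the NMSE of $X^K$ is at least $\epsilon_K(S)-o(1)$.*

*(b) The hypothesis of (a) holds if the pilots are flat, $M\to\infty$, each $B_k$ is a fixed multiple of $S^{\mathsf H}$, each $W_{kl}$ is a fixed polynomial in $G$, and each layer's gain is a fixed continuous function of the mean energy of its input row.*

*Proof:* See Appendix C.

Part (b) covers (2) with $B=S^{\mathsf H}$, group soft or MCP thresholding, and any fixed trained scalars, with thresholds scaled by $\sqrt M$.

We now attain the optimum without training. Let $r_n=\|s_n^{\mathsf H}Y\|^2/M$. Let $m_1$ be the mean of $r_1,\dots,r_N$, and let $m_2,m_3$ be their second and third central moments. Set

$$\hat v=\sqrt{4m_2+(m_3/m_2)^2},\qquad \hat p=\frac12-\frac{m_3}{2m_2\hat v},$$

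$$\hat\sigma^2=\Big(\frac{m_1}{\hat v}-(1+g)\hat p\Big)_+,\qquad \hat a_n=\mathbb 1\Big\{r_n>m_1+\frac{m_3}{2m_2}\Big\}.$$

Run (6) and (7) with $(\hat a,\hat p,\hat\sigma^2)$ in place of $(a,p,\sigma^2)$. If $m_2=0$, output zero. The first layer is a group hard threshold, and the later layers reuse its support. The estimates $\hat a,\hat p,\hat\sigma^2$ do not change when $Y$ is rescaled, so the received power need not be known either.

**Theorem 4.** *In model (1) with flat pilots, fix $p$, $\sigma$ and $K$, and let $N,M\to\infty$ at any relative rate. Then $\max_n\mathbb P(\hat a_n\ne a_n)\to0$, and the NMSE of the training-free network after $K$ layers converges to $1/(1+q_K^\star)$.*

*Proof:* See Appendix D.

## IV. Numerical Results

We evaluate the formulas at the load used in [1], namely $p=0.1$ and $N=2L$. Then $\rho=1/9$, which is $9.54$ dB per layer. The signal-to-noise ratio (SNR) is $pN/(L\sigma^2)$. Table I contains closed-form values, not simulations, and its last two rows are large-system limits.

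**Table I.** NMSE in dB versus depth.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Lower bound for all pilots, first inequality of (5) | −10.4 | −25.6 | −37.4 | −48.4 | −59.0 | −69.5 |
| Zadoff–Chu with (6), no noise | −10.4 | −20.0 | −29.6 | −39.1 | −48.7 | −58.2 |
| Zadoff–Chu with (6), SNR 40 dB | −10.4 | −20.0 | −29.5 | −38.4 | −44.4 | −46.2 |

At 40 dB, six layers come within 0.3 dB of the infinite-depth value of −46.5 dB. Without noise, (9) gives $q^\star_{K+2}\ge91\rho^{-K}/(1-p)$, while the prefactor in (5) is at most $eK$. So for every $K\le33$, two additional layers of (6) asymptotically match any $K$-layer gated network with any pilots.

## V. Conclusion

We found the optimal convergence factor of support-gated unfolding over all pilots and weights. Zadoff–Chu pilots with explicit momentum attain it, and with many antennas they need no training.

At a single depth, our upper and lower bounds on the error differ by a factor of order $K$. With noise, we have proved exact optimality only for flat pilots. The results do not constrain receivers whose gains depend essentially on the activity of many devices, such as peeling decoders or explicit matrix inversion.

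## Appendix

### A. Proof of Theorem 1 and Corollary 1

We allow unequal probabilities $p_j$. Fix $0<\mu<1$ and define

$$p_j'=\frac{p_j}{p_j+(1-p_j)\mu},\qquad r=\max_j\frac{p_j'}{p_j}\in[1,1/\mu].$$

Let $a_j'$ be independent Bernoulli$(p_j')$ variables, and put

$$\chi_j=\frac{a_j-p_j}{1-p_j},\qquad \chi_j'=\frac{a_j'-p_j'}{1-p_j'}.$$

Both variables are centered, and both equal one when the device is active. The products $\chi_T=\prod_{j\in T}\chi_j$ form an orthogonal basis, and so do the products $\chi'_T$. Their norms are

$$\mathbb E\chi_T^2=o_T:=\prod_{j\in T}\frac{p_j}{1-p_j},\qquad \mathbb E(\chi_T')^2=\mu^{-|T|}o_T.$$

*1) Transferring a receiver.* Fix $n$ and condition on $a_n=a_n'=1$. The sets $T$ below exclude $n$. Put $w_n=w_n'=1$, and $w_j=p_j$, $w_j'=p_j'$ for $j\neq n$.

An order-$K$ filter for device $n$ has an expansion $f=\sum_{|T|<K}f_T\chi_T$. Substituting $\chi_j=1$ shows that, on the event $a_j=1$,

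$$\mathbb 1\{j=n\}-fs_j=\sum_{T\not\ni j,\ |T|<K}e_{j,T}\chi_T\tag{11}$$

for certain constants $e_{j,T}$. The channels and the noise are uncorrelated, so the NMSE of device $n$ is at least

$$\mathcal E=\mathbb E\sum_ja_j\big|\mathbb 1\{j=n\}-fs_j\big|^2=\sum_jw_j\sum_{T\not\ni j,\ |T|<K}o_T|e_{j,T}|^2.$$

Define $f'=\sum_Tf_T\chi_T'$. On the event $a_j'=1$ the same substitution applies. Hence (11) holds for $f'$ and $\chi_T'$ with the same constants.

*2) A null vector.* Let $\Pi(a')$ be the orthogonal projector onto the vectors in $\ker S$ that are supported on $\{j:a_j'=1\}$. Let $\xi$ be its $n$th column, so that $S\xi=0$ and $\|\xi\|^2=\xi_n$. Since $\xi_j$ vanishes when $a'_j=0$, we can expand

$$\xi_j=a_j'\sum_{T\not\ni j}\xi_{j,T}\chi_T'.$$

Put $\nu_n=\mathbb E\xi_n=\xi_{n,\emptyset}$. Then

$$\nu_n=\mathbb E\|\xi\|^2=\sum_jw_j'\sum_{T\not\ni j}\mu^{-|T|}o_T|\xi_{j,T}|^2.$$

The term with $(j,T)=(n,\emptyset)$ equals $\nu_n^2$. Let $b_{n,k}$ be the sum of the remaining terms with $|T|=k$, so that $\sum_kb_{n,k}=\nu_n-\nu_n^2$.

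*3) Testing the receiver.* Since $f'S\xi=0$, we have $\xi_n=\sum_j(\mathbb 1\{j=n\}-f's_j)\xi_j$. Only indices with $a'_j=1$ contribute. Taking expectations gives

$$\nu_n=\sum_jw_j'\sum_{T\not\ni j,\ |T|<K}\mu^{-|T|}o_T\,e_{j,T}\,\xi_{j,T}.$$

By the Cauchy–Schwarz inequality and $w_j'/w_j\le r$,

$$\nu_n^2\le\mathcal E\,\Lambda_{n,K},\qquad \Lambda_{n,K}:=\nu_n^2+r\sum_{k<K}\mu^{-k}b_{n,k}.$$

The quantity $\Lambda_{n,K}$ does not depend on the filter. If $\epsilon_{n,K}$ denotes the least order-$K$ NMSE of device $n$, we obtain

$$\nu_n^2\le\epsilon_{n,K}\Lambda_{n,K}.\tag{12}$$

Since $\sum_{K>k}(1-\mu)\mu^{K-1}=\mu^k$, we also have

$$\sum_{K\ge1}(1-\mu)\mu^{K-1}\Lambda_{n,K}=r\nu_n-(r-1)\nu_n^2.\tag{13}$$

*4) Counting dimensions.* The rank of $\Pi(a')$ is at least $\sum_ja_j'-L$. Without conditioning, this gives

$$\sum_np_n'\nu_n=\mathbb E\operatorname{tr}\Pi\ge\sum_np_n'-L.\tag{14}$$

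*5) Proof of Theorem 1.* Let all $p_n$ equal $p$, so that $p'=rp$ and $1/r=p+(1-p)\mu$. Let $\bar\nu$ and $\bar\Lambda_K$ denote averages over $n$. By (14),

$$\bar\nu\ge1-\frac1{p'(1+g)},$$

which is positive when $\mu<\rho$. The filters of different devices can be chosen separately, so $\epsilon_K(S)$ is the average of the $\epsilon_{n,K}$. Thus (12) and Cauchy–Schwarz give $\bar\nu^2\le\epsilon_K(S)\bar\Lambda_K$.

Average (13) over $n$ and use $N^{-1}\sum_n\nu_n^2\ge\bar\nu^2$. We get

$$\sum_K(1-\mu)\mu^{K-1}q_K(S)\le r\Big(\frac1{\bar\nu}-1\Big)\le\frac r{p'(1+g)-1}=\frac1{pg-(1-p)\mu},$$

which is (4).

The sequence $q_K(S)$ is nonnegative and nondecreasing, so the left side of (4) is at least $\mu^{K-1}q_K(S)$. Taking $\mu=\rho(K-1)/K$, or $\mu\to0$ when $K=1$, proves the first inequality of (5). The second follows from $K^K/(K-1)^{K-1}\le eK$ and $1+e<4$.

*6) Proof of Corollary 1.* If $\nu_n>0$, then (12) and $r\le1/\mu$ give $q\le\mu^{-K}(1-\nu_n)/\nu_n$. In all cases, therefore, $1-\nu_n\ge\mu^Kq/(1+\mu^Kq)$. Substituting this in (14) completes the proof. ∎

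### B. Proof of Theorem 2

Put $\tilde G=G-I$ and $\Phi=\operatorname{diag}(\chi_j)$. For flat pilots,

$$\tilde G^2=gI+(g-1)\tilde G,\quad \tilde GS^{\mathsf H}=gS^{\mathsf H},\quad A=pI+(1-p)\Phi,\quad A\Phi=A.\tag{15}$$

Fix $n$ and condition on $a_n=1$. All error terms below are uniform in $n$.

*1) Asymptotic orthogonality.* A *word* is a product $\tilde GD_1\tilde G\cdots D_{m-1}\tilde G$ with fixed $m\ge1$. Here the $D_i$ are uniformly bounded diagonal matrices, their entries are independent across positions, and they are centered at every position other than $n$. Every word $\Omega$ satisfies

$$\mathbb E|\Omega_{nn}|^2=O(N^{m-1}\phi^{2m})=o(1).\tag{16}$$

Indeed, the expansion of $|\Omega_{nn}|^2$ has $2(m-1)$ summation indices. A term has zero mean unless each index value other than $n$ occurs at least twice. There are $O(N^{m-1})$ such terms, each of size $O(\phi^{2m})$.

Define $V_k=A(\tilde G\Phi)^kS^{\mathsf H}$, and let $v_k(a)$ be its $n$th row. For $t\in[0,1]$, obtain $a^{(t)}$ from $a$ by resampling each coordinate $j\ne n$ independently with probability $1-t$. Write $\Phi_t$ for the corresponding diagonal matrix. We claim that

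$$\mathbb E\big[v_k(a)v_l(a^{(t)})^{\mathsf H}\big]=\mathbb 1\{k=l\}(t\rho)^k+o(1).\tag{17}$$

The left side is $\mathbb E[(\tilde G\Phi)^kG(\Phi_t\tilde G)^l]_{nn}$. Write $G=I+\tilde G$. The second part gives a word, so it suffices to consider $I_{k,l}=\mathbb E[(\tilde G\Phi)^k(\Phi_t\tilde G)^l]_{nn}$.

We have $I_{0,0}=1$. If exactly one of $k,l$ is zero, (16) gives $I_{k,l}=o(1)$. Otherwise, write $\Phi\Phi_t=\frac{tp}{1-p}I+D$, where $D$ is centered away from $n$, and expand $\tilde G^2$ by (15). All terms but one are words, and $I_{k,l}=t\rho I_{k-1,l-1}+o(1)$. This proves (17).

Let $v_K^{=m}$ be the degree-$m$ part of $v_K$ in the basis $\chi_T$. For $k=l=K$, the left side of (17) equals $\sum_{m\le K}t^m\mathbb E\|v_K^{=m}\|^2$. These polynomials in $t$ converge pointwise, so their coefficients converge. Hence

$$\sum_{m<K}\mathbb E\|v_K^{=m}\|^2=o(1).\tag{18}$$

*2) The residual of the network.* Define polynomials $P_k$ by $P_0=1$ and

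$$\begin{aligned}(x+\sigma^2)P_0&=(1-p)P_1+(d+p)P_0,\\ (x+\sigma^2)P_k&=(1-p)P_{k+1}+dP_k+pgP_{k-1},\qquad k\ge1.\end{aligned}\tag{19}$$

By (15),

$$A\tilde GV_0=(1-p)V_1+pgV_0,\qquad A\tilde GV_k=(1-p)V_{k+1}+p(g-1)V_k+pgV_{k-1}.$$

So the $V_k$ obey (19) with $x$ replaced by $AGA$, and $V_k=P_k(AGA)AS^{\mathsf H}$.

Induction in (7) gives

$$1/\gamma_k\ge\sigma^2+\max(1-p,pg),\tag{20}$$

so the parameters are well defined. The iterates of (6) are $X^k=Q_k(AGA)AS^{\mathsf H}Y$, with $\deg Q_k<k$. The polynomials $R_k=1-(x+\sigma^2)Q_k$ satisfy

$$R_{k+1}=\big(1+\beta_k-\gamma_k(x+\sigma^2)\big)R_k-\beta_kR_{k-1}.$$

For $k\ge1$, (7) gives $1+\beta_k=d\gamma_k$. Comparing with (19) shows by induction that $R_k=\kappa_kP_k$, where $\kappa_0=1$ and $\kappa_{k+1}=-(1-p)\gamma_k\kappa_k$.

Write $Q_K=\sum_{k<K}c_kP_k$ and $\Sigma=SAS^{\mathsf H}+\sigma^2I$. The filter of device $n$ is $f=\sum_{k<K}c_kv_k$. Since $AS^{\mathsf H}\Sigma=(AGA+\sigma^2I)AS^{\mathsf H}$, it satisfies

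$$s_n^{\mathsf H}-f\Sigma=\kappa_Kv_K.\tag{21}$$

*3) The error.* The NMSE of this filter is $\mathcal E(f)=\mathbb E[1-2\operatorname{Re}(fs_n)+f\Sigma f^{\mathsf H}]$. Using $v_0=s_n^{\mathsf H}$, (21) and (17) with $t=1$, we get $\mathcal E(f)=1-c_0+o(1)$.

To find $c_0$, compare coefficients in $(x+\sigma^2)Q_K=1-\kappa_KP_K$. With $c_K=0$,

$$(d+p)c_0+pgc_1=1,\qquad (1-p)c_{k-1}+dc_k+pgc_{k+1}=0\quad(1\le k<K).$$

Put $d_1=d$ and $d_{j+1}=d-pg(1-p)/d_j$. By (8), $d_j=1-p+1/q_j^\star>0$. Backward substitution gives $c_k=-(1-p)c_{k-1}/d_{K-k}$, and then $1/c_0=p+d_K=1+1/q_K^\star$. Thus $\mathcal E(f)\to1/(1+q_K^\star)$.

*4) Optimality for $\sigma>0$.* Any other order-$K$ filter is $f+h$, with $h$ of degree less than $K$. By (21),

$$\begin{aligned}\mathcal E(f+h)&=\mathcal E(f)-2\kappa_K\operatorname{Re}\mathbb E[v_Kh^{\mathsf H}]+\mathbb E[h\Sigma h^{\mathsf H}]\\&\ge\mathcal E(f)-\frac{\kappa_K^2}{\sigma^2}\sum_{m<K}\mathbb E\|v_K^{=m}\|^2.\end{aligned}$$

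The last term is $o(1)$ by (18).

*5) Optimality for $\sigma=0$.* Recursion (8) becomes $q_K^\star=\big(q_{K-1}^\star+1/(1-p)\big)/\rho$, which gives (9). Hence

$$\sum_K(1-\mu)\mu^{K-1}q_K^\star=\frac1{1-p}\sum_{k\ge1}\mu^{k-1}\rho^{-k}=\frac1{(1-p)(\rho-\mu)}.$$

By step 3, $\liminf_Nq_k(S)\ge q_k^\star$ for every $k$. Apply Fatou's lemma to all terms of (4) except the $K$th. This gives $\limsup_Nq_K(S)\le q_K^\star$. ∎

### C. Proof of Theorem 3

*1) A perturbation bound.* Compare (10) with a gated network $\bar X^k=\Delta_k\bar U^k$ that has deterministic bounded weights. Let $\eta$ be the largest distance, in operator norm, between corresponding weights. Induction over the layers gives

$$\|X^k-\bar X^k\|_F\le C'\eta\|Y\|_F+C'\sum_{l\le k}\|(\hat\Delta_l-\Delta_l)\bar U^l\|_F,\tag{22}$$

where $C'$ is independent of $N$ and $M$.

Given $a$, each row of $\bar U^l$ has centered Gaussian entries of bounded variance. The fourth moment of its norm is therefore $O(M^2)$. Since the gains lie in $[0,1]$, Cauchy–Schwarz gives

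$$\mathbb E\|(\hat\Delta_l-\Delta_l)\bar U^l\|_F^2=O\Big(M\sqrt{N\,\mathbb E\|\hat\Delta_l-\Delta_l\|_F^2}\Big)=o(NM).\tag{23}$$

*2) Proof of (a).* Fix $\vartheta$. The error of the gated network with weights $B_k(\vartheta),W_{kl}(\vartheta)$ is a matrix $T(a)$ of bounded norm applied to a standard Gaussian matrix with $M$ columns. Given $a$, its squared Frobenius norm has mean $M\|T(a)\|_F^2$ and variance $O(NM)$.

Changing one indicator changes $T(a)$ by a matrix of rank at most $K+1$ and bounded norm. So $\|T(a)\|_F^2$ changes by $O(1)$. By the Efron–Stein inequality, $\|\bar X^K-X\|_F^2/(pNM)$ has variance $O(1/N)$. Its mean is at least $\epsilon_K(S)$.

Now take a finite $h$-net of $[0,1]^m$. The minimum of this normalized error over the net has expectation at least $\epsilon_K(S)-o(1)$. Apply (22) at the net point nearest to the data-dependent $\vartheta$, and bound the gate terms by their sum over the net. With (23), this gives

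$$\sqrt{\mathrm{NMSE}}\ge\sqrt{\epsilon_K(S)}-O(h)-o(1).$$

Letting $h\to0$ proves (a).

*3) Proof of (b).* Suppose the hypothesis holds for the layers before $k$, with gate functions that depend on neither $n$ nor $N$. Then $\bar U^k=FS^{\mathsf H}Y$ for a fixed polynomial $F$ in $A$ and $G$. By (22) and (23), the actual input of layer $k$ differs from $\bar U^k$ by $o(NM)$ in expected squared norm.

Given $a$, the mean energy of row $n$ of $\bar U^k$ is $[F(GAG+\sigma^2G)F^{\mathsf H}]_{nn}$ times an average of $M$ unit exponential variables. Both $\Phi$ and $\tilde G$ satisfy quadratic equations. The matrix in brackets is therefore a fixed linear combination of $I$, $\Phi$, and words that may be multiplied by $\Phi$ at either end.

Estimate (16) holds for either value of $a_n$. Thus the row energy converges in probability, uniformly in $n$, to a fixed function of $a_n$. The gain is bounded and continuous, so the hypothesis holds for layer $k$. ∎

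### D. Proof of Theorem 4

Given $a$, the variable $r_n$ is an average of $M$ unit exponential variables multiplied by

$$\sigma^2+a_n+\sum_{j\ne n}a_j|G_{nj}|^2.$$

The last sum is at most $g$, has mean $pg$, and has variance at most $g\phi^2$. With $\tau=\sigma^2+pg$, all moments of $r_n-\tau-a_n$ therefore tend to zero, uniformly in $n$. It follows that, in probability,

$$m_1\to\tau+p,\qquad m_2\to p(1-p),\qquad m_3/m_2\to1-2p.$$

Hence $\hat v\to1$, $\hat p\to p$ and $\hat\sigma^2\to\sigma^2$, and the threshold tends to $\tau+1/2$. This proves the claim on detection.

Inequality (20) also holds for the estimated parameters. It gives $\gamma_k\le1+1/g$, $\gamma_k\hat\sigma^2\le1$ and $\beta_k\le1$, so the weights are uniformly bounded. By continuity, their distance $\eta$ from the weights of (6) tends to zero in probability. Since $\mathbb E\|Y\|_F^4=O(N^2M^2)$, we have $\mathbb E[\eta^2\|Y\|_F^2]=o(NM)$.

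By (22) and (23), the outputs of the training-free network and of (6) differ by $o(NM)$ in expected squared norm. Theorem 2 completes the proof. ∎
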